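\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{Transition curves of edge-weighted exponential random graphs:\\ Rigidity and the limits of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase transition curve of an attractive edge-weighted exponential random graph has universal features, which do not depend on the distribution of the weights. We ask whether the curve nevertheless determines that distribution. We consider distributions on $[0,1]$ whose support contains both endpoints. If the interaction graph has at least three edges, the curve distinguishes any two finitely supported distributions. It also distinguishes a symmetric distribution with atoms at the endpoints from every other symmetric one. With two edges, distinct finitely supported distributions share a curve exactly when a common exponential tilt makes both symmetric. Under a mild lower bound on its mass near the endpoints, a distribution is distinguished from all others by three of its curves. We also parametrize the curve of the unweighted model by elementary functions.
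\end{abstract}

\section{Introduction}
\label{intro}

Exponential random graphs describe a network through a few local statistics, such as its densities of edges and triangles. Their large scale behavior became accessible through the theory of graph limits \cite{Lov} and the large deviation principle of Chatterjee and Varadhan \cite{CV}. Chatterjee and Diaconis \cite{CD} reduced the attractive models to a maximization problem in one variable. For the model built from an edge and a graph with $p\ge2$ edges, Radin and Yin \cite{RY} showed that the maximizer jumps across a curve in the parameter plane $(\beta_1,\beta_2)$. Aristoff and Zhu \cite{AZ}, working with a directed model that has the same maximization problem, expressed the slope of this curve through the coexisting densities and proved that the curve is convex.

Ties in real networks come with strengths, and Yin \cite{Yin} accommodated them by drawing the edge weights from a common distribution $\mu$. See Bhamidi et al.\ \cite{BCCD} and Bhattacharya et al.\ \cite{BDGZ} for later extensions. DeMuse, Larcomb and Yin \cite{DLY} constructed the transition curve for distributions on $[0,1]$, under a technical assumption, and found two kinds of universality among distributions symmetric about $1/2$. When $p=2$, the curve lies on the line $\beta_2=-\beta_1$. For every $p$, it is asymptotic to that line if the Cram\'er rate function is bounded. These results suggest that the location of the transition says little about the weights.

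This paper asks the question in the opposite direction. Suppose that we are told where the transition occurs, and are given neither the normalization constant nor the densities on the two sides. Can we recover $\mu$? Throughout, the support of each distribution contains $0$ and $1$, and we use only the part of the curve near infinity.

For finitely supported distributions the answer is complete (Theorem~\ref{discrete}). When $p\ge3$, no two of them share a curve. When $p=2$, the only coincidences are those found in \cite{DLY} and their exponential tilts. For symmetric distributions with bounded rate function and $p\ge3$, the universal asymptote conceals a curve that identifies $\mu$ among all symmetric distributions (Theorem~\ref{symmetric}). Moreover, the exponential rate at which two such curves approach each other locates the first point where the distributions cease to be proportional (Theorem~\ref{local}). Without symmetry or discreteness, the curves for $p=2,3,4$ together identify any $\mu$ that puts mass $e^{-o(1/x)}$ within distance $x$ of each endpoint (Theorem~\ref{several}). Along the way we find an elementary parametrization of the Radin--Yin curve for every $p$ (Proposition~\ref{explicit}). This curve was drawn numerically in \cite{RY}, and is described in \cite{AZ} as having no explicit equation in general. We do not settle whether a single curve with $p\ge3$ distinguishes arbitrary distributions.

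We know of no earlier work on this question, but several ideas come from elsewhere. Mean field transition curves are shock curves of Hamilton--Jacobi equations, as in Genovese and Barra \cite{GB} and Moro \cite{Moro}, and that viewpoint underlies Section~\ref{secdiscrete}. The inverse problem studied for such equations by Esteve and Zuazua \cite{EZ} is different, since its data is the solution at a fixed time. Our statements are closer in spirit to inverse spectral theory. There two spectra determine a potential and one spectrum determines a symmetric potential (Borg \cite{Borg}), and Theorem~\ref{local} is modeled on the local Borg--Marchenko theorem of Simon \cite{Simon}.

The sections proceed as follows. Section~\ref{background} recalls the model. Section~\ref{cumulants} relates the cumulant generating function to the mass near the endpoints. In Section~\ref{maximization} we construct the far part of the curve for every distribution and solve the unweighted case. Sections~\ref{secdiscrete}, \ref{secsymmetric} and \ref{secgeneral} treat discrete, symmetric and general edge weights.

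\section{Background}
\label{background}

Let $\M$ be the set of probability measures on $[0,1]$ whose support contains $0$ and $1$. Given $\mu\in\M$, let $\mathbb P_n$ be the law of the complete graph $G_n$ on $n$ vertices with iid edge weights $x_{ij}$ of law $\mu$, and put $x_{ii}=0$. The homomorphism density of a finite simple graph $H$ is
\[
\mathsf t(H,G_n)=n^{-|V(H)|}\sum_{f:V(H)\to[n]}\ \prod_{\{i,j\}\in E(H)}x_{f(i)f(j)} .
\]
Let $H_1$ be an edge and let $H_2$ have $p\ge2$ edges. The exponential random graph has density
\[
\exp\Big(n^2\big(\beta_1\mathsf t(H_1,G_n)+\beta_2\mathsf t(H_2,G_n)-\psi_n^\beta\big)\Big)
\]
with respect to $\mathbb P_n$, where $\psi_n^\beta$ is the normalization constant. Write
\[
K(\theta)=\log\int e^{\theta \xi}\,\mu(d\xi),\qquad I(u)=\sup_{\theta\in\R}\big(\theta u-K(\theta)\big).
\]

\begin{theorem}[Theorem 3.4 in \cite{Yin}; see also Section 4 of \cite{DLY}]
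\label{variational}
For $\beta_2\ge0$,
\[
\lim_{n\to\infty}\psi_n^\beta=\sup_{0\le u\le1}\Big(\beta_1u+\beta_2u^p-\tfrac12I(u)\Big).
\]
\end{theorem}

Thus $H_2$ matters only through $p$, and a first order transition occurs where there is more than one maximizer. The technical assumption of \cite{DLY} is that $K'''K'+(p-2)(K'')^2$ has a single real zero. Under it, these parameters form a decreasing curve $\beta_2=r(\beta_1)$, $\beta_1<\beta_1^c$. We do not make this assumption.

It is convenient to set
\[
t=-2\beta_1,\qquad b=2\beta_2,\qquad L(u)=-tu+bu^p-I(u),
\]
and
\[
a=\frac{p-1}{p},\qquad \sigma(u,v)=\sum_{j=0}^{p-1}u^jv^{p-1-j}=\frac{u^p-v^p}{u-v}.
\]
When two distributions are compared, we mark these objects with $\mu$ or $\nu$. The notation $f\sim g$ means $f/g\to1$.

\section{Cumulants and endpoint behavior}
\label{cumulants}

In this section we introduce the classes of distributions that appear in our results. For $\mu\in\M$, the function $K$ is real analytic and determines $\mu$. Its derivative is an increasing bijection from $\R$ onto $(0,1)$, with inverse $I'$. We call $\theta=I'(u)$ the dual of $u$, so that $I(u)=\theta u-K(\theta)$. For $s\ge0$ put
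\[
A(s)=-K(-s),\qquad B(s)=s-K(s).
\]
The reflection $\xi\mapsto1-\xi$ exchanges $A$ and $B$. Both functions are increasing and concave, vanish at $0$, and are $o(s)$ at infinity. In particular,
\begin{equation}
\label{concave}
sA'(s)\le A(s),\qquad A(s)\le A(\lambda s)\le\lambda A(s)\quad(\lambda\ge1),
\end{equation}
and likewise for $B$.

\begin{definition}
A distribution $\mu\in\M$ is
\begin{itemize}
\item \emph{tame} if $x\log\mu([0,x])\to0$ and $x\log\mu([1-x,1])\to0$ as $x\downarrow0$;
\item \emph{regular} if $\mu([0,x])$ and $\mu([1-x,1])$ vary regularly as $x\downarrow0$, with finite indices;
\item \emph{discrete} if it is purely atomic and $0$ and $1$ are isolated points of its support;
\item \emph{symmetric} if it is invariant under $\xi\mapsto1-\xi$, or equivalently $A=B$.
\end{itemize}
\end{definition}

By Karamata's Tauberian theorem and the uniform convergence theorem \cite[Theorems 1.7.1$'$ and 1.2.1]{BGT}, the function $\mu([0,x])$ varies regularly with index $\alpha\ge0$ if and only if
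\begin{equation}
\label{karamata}
A(\lambda s)-A(s)\to\alpha\log\lambda\quad\text{as }s\to\infty,\text{ locally uniformly in }\lambda>0 .
\end{equation}
The same holds for $B$ at the other endpoint. Hence $A,B=O(\log s)$ for regular distributions, and these are tame by the next lemma. All Beta distributions, including Uniform$(0,1)$, are regular. Since $I(0)=-\log\mu(\{0\})$ and $I(1)=-\log\mu(\{1\})$, the function $I$ is bounded on $[0,1]$ exactly when both endpoints are atoms. In that case $\mu$ is regular with indices $0$. This covers the discrete distributions, among which are all finitely supported members of $\M$.

\begin{lemma}
\label{tame}
A distribution $\mu\in\M$ is tame if and only if $A(s)+B(s)=o(\sqrt s)$. In that case $\theta K''(\theta)\to0$ as $\theta\to\pm\infty$.
\end{lemma}

\begin{proof}
By reflection it suffices to treat the endpoint $0$. We have
\[
e^{-sx}\mu([0,x])\le e^{-A(s)}\le\mu([0,x])+e^{-sx}.
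\]
If $\mu$ is tame, the first inequality with $x=\varepsilon/\sqrt s$ gives $A(s)\le(\varepsilon+o(1))\sqrt s$ for every $\varepsilon>0$. The second inequality with $s=x^{-2}$ gives the converse. Finally, $K''(-s)$ is the variance of the probability measure $e^{A(s)-s\xi}\mu(d\xi)$. Bounding it by the second moment gives $K''(-s)\le x^2+e^{A(s)-sx}$. Take $x=\varepsilon/\sqrt s$ again.
\end{proof}

We also need a classical fact about Laplace transforms, which plays a similar role in \cite{Simon}.

\begin{lemma}
\label{laplace}
Let $\phi$ be a locally finite signed measure on $[0,\infty)$ with $\int e^{-S\lambda}|\phi|(d\lambda)<\infty$ for some $S>0$. Put $\hat\phi(s)=\int e^{-s\lambda}\phi(d\lambda)$, and let $c>0$. Then $\hat\phi(s)=O(e^{-cs})$ as $s\to+\infty$ if and only if $\phi$ vanishes on $[0,c)$.
\end{lemma}

\begin{proof}
The ``if'' part is clear. Conversely, $e^{cs}\hat\phi(s)$ has exponential type in $\operatorname{Re}s\ge S$, and is bounded on the boundary line and on $[S,\infty)$. The Phragm\'en--Lindel\"of principle in the two quadrants shows that it is bounded. Now $\hat\phi(s)/s^2$ is the Laplace transform of $F(y)=\int(y-\lambda)_+\,\phi(d\lambda)$. Moving the line of integration in the inversion formula to the right gives $F(y)=0$ for $y<c$. The second distributional derivative of $F$ is $\phi$.
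\end{proof}

\section{Maximization analysis}
\label{maximization}

In this section we construct the transition curve near infinity and collect the tools for comparing two curves. Let
\[
\Psi_1(t,b)=\max_{0\le u\le1/2}L(u),\qquad \Psi_2(t,b)=\max_{1/2\le u\le1}L(u).
\]
We write $u_i$ for any maximizer in $\Psi_i$, and $\theta_i$ for its dual. No maximizer equals $0$ or $1$, because $I'(0+)=-\infty$ and $I'(1-)=\infty$. A point $u$ with dual $\theta$ is critical for $L$ exactly when
\begin{equation}
\label{critical}
\theta=-t+pb\,K'(\theta)^{p-1},
\end{equation}
and then
\begin{equation}
\label{value}
L(u)=K(\theta)-(p-1)bu^p .
\end{equation}

\begin{lemma}
\label{curve}
Let $\mu\in\M$ and $p\ge2$.
\begin{enumerate}
\item[(a)] As $t\to\infty$ and $b/t\to1$, we have $u_1\to0$, $u_2\to1$, $\theta_1\sim-t$ and $\theta_2\sim(p-1)t$.
\item[(b)] For large $t$ there is exactly one $b=b(t)\ge0$ with $\Psi_1=\Psi_2$. It satisfies $b(t)\sim t$, and in the regime of (a),
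\begin{equation}
\label{gap}
\Psi_2-\Psi_1=(1+o(1))\,(b-b(t)).
\end{equation}
\item[(c)] At $b=b(t)$ we have $u_1=O(A(t)/t)$, $1-u_2=O(B(t)/t)$, and
\begin{equation}
\label{shift}
b(t)-t=B(\theta_2)-A(-\theta_1)+O\Big(\frac{A(t)^2+B(t)^2}{t}\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $I\ge0$, we have $L(u)/t\le-(u-u^p)+o(1)$ uniformly in $u$. Testing with fixed points near $0$ and near $1$ gives $\liminf\Psi_i/t\ge0$. Hence $u_i-u_i^p\to0$, so $u_1\to0$ and $u_2\to1$. These points are therefore critical, and (\ref{critical}) gives the behavior of their duals.

(b) Let $u_i$ and $\tilde u_i$ be maximizers at $(t,b)$ and $(t,\tilde b)$, where $b<\tilde b$. The corresponding difference quotient of $\Psi_2-\Psi_1$ lies between $u_2^p-\tilde u_1^p$ and $\tilde u_2^p-u_1^p$. So $\Psi_2-\Psi_1$ is continuous and nondecreasing in $b$, and its difference quotients tend to $1$ in the regime of (a). For fixed $c\in(0,2)$ with $c\neq1$, the ratio $\Psi_i(t,ct)/t$ tends to the maximum of $-u+cu^p$ over the corresponding half of $[0,1]$. Hence $\Psi_2-\Psi_1$ eventually has the sign of $c-1$ at $b=ct$. Thus zeros exist and all satisfy $b\sim t$. Uniqueness and (\ref{gap}) follow from the difference quotients.

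(c) The first two bounds follow from (\ref{concave}), since $u_1=A'(-\theta_1)$ and $1-u_2=B'(\theta_2)$. By (\ref{critical}) and (\ref{value}), the equation $\Psi_1=\Psi_2$ reads $b-t=B(\theta_2)-A(-\theta_1)+bQ(u_1,u_2)$, where
\begin{equation}
\label{Q}
Q(u_1,u_2)=1-pu_2^{p-1}+(p-1)(u_2^p-u_1^p)=O\big(u_1^2+(1-u_2)^2\big).
\end{equation}
This gives (\ref{shift}).
\end{proof}

\begin{definition}
The \emph{$p$-curve} of $\mu\in\M$ is the graph of $r_\mu(\beta_1)=\frac12b(-2\beta_1)$, for sufficiently negative $\beta_1$. Two distributions have \emph{the same $p$-curve} if these functions agree for all sufficiently negative $\beta_1$.
\end{definition}

This is the curve on which the model jumps from nearly empty to nearly complete. Under the assumption of \cite{DLY}, it is the far part of the curve constructed there.

\begin{lemma}
\label{smooth}
Let $\mu$ be tame, $t$ large and $b/t$ close to $1$. Then $\theta_1$ is the only solution of (\ref{critical}) in $(-\infty,-t/2]$, and $\theta_2$ is the only one in $[t/2,\infty)$. Along the curve, $b(t)$, $\theta_1(t)$ and $\theta_2(t)$ are analytic, with
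\begin{equation}
\label{slope}
b'(t)=\frac1{\sigma(u_1,u_2)}\to1,\qquad\theta_1'(t)\to-1,\qquad\theta_2'(t)\to p-1 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{tame}, the derivative of $\theta-pbK'(\theta)^{p-1}$ is $1+o(1)$ uniformly for $|\theta|\ge t/2$. This gives uniqueness. By the implicit function theorem, $\theta_i$ and $\Psi_i$ are analytic in $(t,b)$, and $d\Psi_i=-u_i\,dt+u_i^p\,db$. Applying the same theorem to $\Psi_1=\Psi_2$ gives the claims about $b(t)$. Differentiating (\ref{critical}) then gives $(1+o(1))\theta_i'=-1+pb'u_i^{p-1}$.
\end{proof}

The formula for $b'$ is the Clausius--Clapeyron relation, proved in \cite{AZ} for the unweighted case. The next lemma is an instance of Toland's duality for differences of convex functions \cite{Toland}. For $\mu,\nu\in\M$ we put
\[
E=K_\nu-K_\mu .
\]

\begin{lemma}
\label{compare}
Let $\mu,\nu\in\M$, with $t$ large and $b/t$ close to $1$. Then for $i=1,2$,
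\[
E(\theta_i^\mu)\le\Psi_i^\nu-\Psi_i^\mu\le E(\theta_i^\nu).
\]
\end{lemma}

\begin{proof}
Write $u=u_i^\mu$ and $\theta=\theta_i^\mu$. Since $|\theta|$ is large, $v=K_\nu'(\theta)$ lies in the same half of $[0,1]$ as $u$. By (\ref{critical}), convexity of $v^p$ and (\ref{value}),
\[
\Psi_i^\nu\ge L_\nu(v)=K_\nu(\theta)+b(v^p-pu^{p-1}v)\ge K_\nu(\theta)-(p-1)bu^p=E(\theta)+\Psi_i^\mu .
\]
Exchanging $\mu$ and $\nu$ gives the other inequality.
\end{proof}

We end the section with the unweighted model. Radin and Yin \cite{RY} showed that its parameters with two global maximizers form the graph of a function on $\beta_1<\beta_1^c$, where $2\beta_1^c=\log(p-1)-p/(p-1)$.

\begin{proposition}
\label{explicit}
Let $\mu$ be Bernoulli$(1/2)$ and $p\ge2$. The whole transition curve, without its critical endpoint, is parametrized by $\rho\in(0,1)$ through
\[
\beta_1=\frac12\log\frac{\rho(1-\rho^{p-1})}{1-\rho}+\frac{p\rho^{p-1}\log\rho}{2(1-\rho^{p-1})},
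\qquad
\beta_2=-\frac{(1-\rho^p)^{p-1}\log\rho}{2(1-\rho^{p-1})^p}.
\]
The coexisting densities are $u_+=(1-\rho^{p-1})/(1-\rho^p)$ and $u_-=\rho u_+$. They satisfy
\[
u_-^{p-1}(1-u_-)=u_+^{p-1}(1-u_+).
\]
\end{proposition}

\begin{proof}
Put $h(u)=u^{p-1}(1-u)$. Here $u=e^\theta/(1+e^\theta)$, so $K(\theta)-a\theta=-\frac1p\log h(u)-\log2$. By (\ref{critical}) and (\ref{value}), at a critical point
\[
L(u)=-\tfrac1p\log h(u)+(p-1)b\,h(u)-at-\log2,
\]
which depends on $u$ only through $h(u)$. The stated densities satisfy $1-u_+=\rho^{p-1}(1-u_-)$, whence $h(u_-)=h(u_+)$. Their duals are $\theta_-=\log\frac{\rho(1-\rho^{p-1})}{1-\rho}$ and $\theta_+=\theta_--p\log\rho$. Imposing (\ref{critical}) at both gives two linear equations for $(t,b)$, whose solution is the stated one. So $u_\pm$ are critical points with equal values of $L$.

By Rolle's theorem a third critical point lies between them, and $L''$ has two zeros in $(u_-,u_+)$. But $u(1-u)L''(u)=p(p-1)b\,h(u)-1$ has at most two zeros and is negative near the endpoints. Hence $L''(u_\pm)<0$, there are no other critical points, and $u_\pm$ are the global maximizers. Finally $\beta_1\to-\infty$ as $\rho\to0$ and $\beta_1\to\beta_1^c$ as $\rho\to1$, so the entire curve is covered.
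\end{proof}

For example, in the edge-triangle model the densities $3/7$ and $6/7$ coexist at $(\beta_1,\beta_2)=(\frac12\log\frac38,\frac{49}{54}\log2)$.

\begin{remark}
\label{stationary}
Mix Bernoulli$(1/2)$ with an atom of mass $\varepsilon$ at $a$. At $\varepsilon=0$ we have $\partial_\varepsilon K(\theta)=2h(u)^{1/p}-1$, which takes the same value at $\theta_-$ and $\theta_+$. The two local maxima of $L$ thus change equally to first order, and at each fixed $\beta_1<\beta_1^c$ the transition moves only by $O(\varepsilon^2)$. So the linearized inverse problem fails to have a unique solution for every $p$. The next theorem shows that for $p\ge3$ the curve still detects the extra atom.
\end{remark}

\section{Discrete edge weights}
\label{secdiscrete}

In this section we determine all coincidences between the curves of discrete distributions. A curve imposes one equation on two unknown functions, the tails $A$ and $B$, so more information has to be found. It comes from expanding the curve in terms $s^ke^{-\lambda s}$. The powers and the exponentials cannot cancel each other, so the curve encodes a function of two variables.

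\begin{theorem}
\label{discrete}
Let $\mu,\nu\in\M$ be distinct discrete distributions, for instance finitely supported ones.
\begin{enumerate}
\item[(a)] If $p\ge3$, they do not have the same $p$-curve.
\item[(b)] They have the same $2$-curve if and only if, for some $c\in\R$, both $e^{c\xi}\mu(d\xi)$ and $e^{c\xi}\nu(d\xi)$ are symmetric about $1/2$. The curve then lies on the line $\beta_1+\beta_2=c/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $p=2$ and $e^{c\xi}\mu(d\xi)$ is symmetric, then $I(u)-cu$ is symmetric about $1/2$. So is $L$ when $b=t+c$, and hence $b(t)=t+c$. This proves the ``if'' part of (b). From now on assume that $\mu$ and $\nu$ have the same $p$-curve.

\medskip\noindent\textit{Step 1: an extension to two variables.}
Choose $g\in(0,1/4]$ so that neither support meets $(0,2g)\cup(1-2g,1)$. For a large constant $S$, let $\D$ be the commutative Banach algebra of formal series with real coefficients
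\[
f=\sum_{k=0}^\infty\ \sum_{\lambda\ge kg}c_{k,\lambda}\,\tau^ke^{-\lambda s},
\qquad
\|f\|=\sum_{k,\lambda}|c_{k,\lambda}|\,e^{-(\lambda-kg)S}<\infty .
\]
Each $f$ converges absolutely and uniformly for $\operatorname{Re}s>S$ and $|\tau|<e^{g\operatorname{Re}s}$, to a holomorphic function bounded by $\|f\|$. If $\lambda\ge2g$, then $e^{-\lambda s}$ and $\tau e^{-\lambda s}$ belong to $\D$ and have norm at most $e^{-gS}$.

Write $\mu_\xi=\mu(\{\xi\})$ and $\delta_0=\log(\mu_0/\mu_1)$. For $z_0,z_1,z_2$ in the closed unit ball of $\D$, set
\[
\delta=\delta_0+z_0,\qquad\theta_1=-s+\delta+z_1,\qquad\theta_2=(p-1)s+\delta+z_2,
\]
and, summing over the atoms of $\mu$,
\[
(m_1,n_1)=\sum_{\xi>0}\frac{\mu_\xi}{\mu_0}\,e^{\xi\theta_1}\,(1,\xi),
\qquad
(m_2,n_2)=\sum_{\xi<1}\frac{\mu_\xi}{\mu_1}\,e^{-(1-\xi)\theta_2}\,(1,1-\xi).
\]
Each exponential here is some $e^{-\lambda s}$ with $\lambda\ge2g$, times the exponential of an element of $\D$ of norm at most $|\delta_0|+2$. Therefore $m_i$, $n_i$, $\tau m_i$ and $\tau n_i$ lie in $\D$. Their norms, and their Lipschitz constants as functions of $(z_0,z_1,z_2)$, are $O(e^{-gS})$.

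Put $u_1=n_1/(1+m_1)$ and $u_2=1-n_2/(1+m_2)$. With $Q$ as in (\ref{Q}), consider the system
\begin{equation}
\label{fixed}
z_0=\log\frac{1+m_1}{1+m_2}+\tau Q(u_1,u_2),\qquad z_1=p\tau u_1^{p-1},\qquad z_2=p\tau(u_2^{p-1}-1).
\end{equation}
Each right side has the form $F+\tau G$, where $F$ and $G$ are convergent power series in $m_1,n_1,m_2,n_2$ without constant term. For large $S$ the right sides thus define a contraction of the product of the three balls into itself. We take its fixed point and regard all these quantities as functions of $(s,\tau)$.

Since $|z_j|\le1$, we have $m_i,n_i=O(e^{-2g\operatorname{Re}s})$. By (\ref{fixed}) and Cauchy's estimates, uniformly for $|\tau|<1$ as $s\to+\infty$,
\begin{equation}
\label{decay}
\delta-\delta_0,\quad u_1,\quad 1-u_2\quad\text{and their first two $s$-derivatives are }O(e^{-2gs}).
\end{equation}

Now let $s$ and $\tau$ be real, and define
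\[
x_1=-s+\delta,\qquad x_2=(p-1)s+\delta-p\tau .
\]
By construction and the last two equations in (\ref{fixed}),
\begin{equation}
\label{char}
u_i=K'(\theta_i),\qquad\theta_i=x_i+p\tau u_i^{p-1}.
\end{equation}
The first equation in (\ref{fixed}) says that $\delta=K(\theta_1)-K(\theta_2)+\theta_2+\tau Q(u_1,u_2)$. Since
\[
a(x_2-x_1)=(p-1)(s-\tau)=\theta_2-\delta+\tau(1-pu_2^{p-1}),
\]
it is equivalent to the statement that
\begin{equation}
\label{Phi}
\Phi:=K(\theta_i)-(p-1)\tau u_i^p-ax_i\quad\text{is the same for }i=1,2 .
\end{equation}

\medskip\noindent\textit{Step 2: the curve determines $\delta$.}
For large $s$ we may take $\tau=s$. Then $x_1=x_2=-t$, where $t=s-\delta(s,s)=s+O(1)$. By (\ref{char}), both $\theta_1=-t+O(1)$ and $\theta_2=(p-1)t+O(1)$ solve (\ref{critical}) with $b=s$. By Lemma~\ref{smooth} they are the duals of the two maximizers, and (\ref{Phi}) says that $\Psi_1=\Psi_2$. Hence
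\[
b\big(s-\delta(s,s)\big)=s .
\]
The function $b$ is eventually strictly increasing, and is common to $\mu$ and $\nu$. So $f=\delta_\mu-\delta_\nu\in\D$ satisfies $f(s,s)=0$ for all large $s$.

We claim that $f=0$. Write $f=\sum_k\tau^k\hat\phi_k(s)$, where the $\phi_k$ are purely atomic signed measures. We have $|\hat\phi_k(s)|\le\|f\|e^{-kgs}$ for $s\ge S$. Fix $N\ge1$. Estimating the terms with $k>N$ shows that, for $j=N$,
\begin{equation}
\label{truncate}
\sum_{k=0}^js^k\hat\phi_k(s)=O(e^{-cs})\quad\text{for every }c<Ng .
\end{equation}
Suppose that (\ref{truncate}) holds for some $j$. After division by $s^j$, its left side is the Laplace transform of $\phi_j$ plus an absolutely continuous measure. By Lemma~\ref{laplace} this sum vanishes on $[0,Ng)$, and so does its atomic part $\phi_j$. Then (\ref{truncate}) holds for $j-1$. By downward induction $\phi_0,\dots,\phi_N$ all vanish on $[0,Ng)$. Letting $N\to\infty$ proves the claim. In particular, $\mu$ and $\nu$ have the same functions $x_1$ and $x_2$.

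\medskip\noindent\textit{Step 3: $\delta$ determines the distribution.}
We work on the region where $|\tau|<1$ and $s$ is large. A prime on a function of $(s,\tau)$ denotes $\partial_s$ at fixed $\tau$. By (\ref{decay}), $x_1'\to-1$, $x_2'\to p-1$ and $x_i''\to0$. So each pair $(x_i,\tau)$ is a coordinate system on this region. Differentiating (\ref{Phi}) with the help of (\ref{char}) gives
\begin{equation}
\label{dPhi}
d\Phi=(u_i-a)\,dx_i+u_i^p\,d\tau,\qquad i=1,2.
\end{equation}
Equality of mixed partial derivatives in the coordinates $(x_i,\tau)$ then gives
\begin{equation}
\label{burgers}
\partial_\tau u_i=pu_i^{p-1}\,\partial_{x_i}u_i,\qquad\text{where }\ \partial_{x_i}u_i=u_i'/x_i' .
\end{equation}
Let $u_i,\Phi$ belong to $\mu$, and let $v_i,\tilde\Phi$ be the corresponding functions for $\nu$. Then
\begin{equation}
\label{dZ}
d(\Phi-\tilde\Phi)=(u_i-v_i)\big(dx_i+\sigma(u_i,v_i)\,d\tau\big).
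\end{equation}
Put
\[
w=(\Phi-\tilde\Phi)'=(u_1-v_1)x_1'=(u_2-v_2)x_2' .
\]
If $w$ vanished identically, taking $\tau=0$ would give $K_\mu'=K_\nu'$ on a half-line, and so $\mu=\nu$. Being analytic, $w$ is therefore nonzero on a dense set.

Let $X_i$ be the vector field $\partial_\tau-\sigma(u_i,v_i)\partial_{x_i}$ in the coordinates $(x_i,\tau)$. Both fields send $\tau$ to $1$, so their difference is a multiple of $\partial_s$. Both annihilate $\Phi-\tilde\Phi$ by (\ref{dZ}). They thus agree where $w\ne0$, hence everywhere, and we call them $X$. By (\ref{dPhi}),
\begin{equation}
\label{first}
X\Phi=P(u_1,v_1)=P(u_2,v_2),
\end{equation}
where
\[
P(u,v)=u^p+(a-u)\sigma(u,v)=v^p+(a-v)\sigma(u,v).
\]

Suppose first that $p=2$. Then
\[
P(u_i,v_i)=\tfrac14-(u_i-\tfrac12)(v_i-\tfrac12)=\tfrac14-\Phi'\tilde\Phi'/(x_i')^2 .
\]
Since $\Phi'\tilde\Phi'\to1/4$, equation (\ref{first}) forces $x_1'=-x_2'$. Then (\ref{dPhi}) gives $u_1+u_2=v_1+v_2=1$. On $\tau=0$ the sum $x_1+x_2$ is a constant $2c$. By analyticity, both distributions satisfy $K'(c+\theta)+K'(c-\theta)=1$ for all $\theta$. Integration gives $K(c+\theta)=\theta+K(c-\theta)$, which says that their tilts by $e^{c\xi}$ are symmetric. This proves (b).

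Now let $p\ge3$. We apply $X$ once more. The partial derivatives of $\sigma$ satisfy $pu^{p-1}-\sigma=(u-v)\sigma_u$ and $pv^{p-1}-\sigma=(v-u)\sigma_v$. So (\ref{burgers}) gives
\[
Xu_i=\frac{w\,\sigma_u\,u_i'}{(x_i')^2},\qquad Xv_i=-\frac{w\,\sigma_v\,v_i'}{(x_i')^2},
\]
with $\sigma_u$ and $\sigma_v$ evaluated at $(u_i,v_i)$. Also $P_u=(a-v)\sigma_u$ and $P_v=(a-u)\sigma_v$. Put $R(u,v)=(a-v)\,\sigma_u(u,v)^2$. Applying $X$ to (\ref{first}) and canceling $w$, we find that
\begin{equation}
\label{second}
\frac{R(u_i,v_i)\,u_i'-R(v_i,u_i)\,v_i'}{(x_i')^2}\quad\text{is the same for }i=1,2 .
\end{equation}
The numerator equals
\[
R(u_i,v_i)\,(w/x_i')'+\big(R(u_i,v_i)-R(v_i,u_i)\big)v_i'=R(u_i,v_i)\,\frac{w'}{x_i'}+o(1)\,w .
\]
Here we used that $x_i''\to0$, that $v_i'\to0$, and that the polynomial $R(u,v)-R(v,u)$ is divisible by $u-v$. Thus (\ref{second}) becomes
\[
\Big(\frac{R(u_1,v_1)}{(x_1')^3}-\frac{R(u_2,v_2)}{(x_2')^3}\Big)w'=o(1)\,w
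\]
as $s\to\infty$, uniformly for $|\tau|<1$. Because $p\ge3$, we have $R(0,0)=0$, while $R(1,1)=-\frac1p\binom p2^2$. The coefficient of $w'$ therefore tends to $p/(4(p-1))\ne0$. So $|w'|\le g|w|$ for large $s$, and $e^{2gs}w^2$ is eventually nondecreasing in $s$. By (\ref{decay}) it tends to $0$. Hence $w=0$ for all large $s$ and all $|\tau|<1$, a contradiction. This proves (a).
\end{proof}

\section{Symmetric edge weights}
\label{secsymmetric}

In this section we return to the setting in which universality was found in \cite{DLY}. We first determine exactly when the universal asymptote occurs.

\begin{proposition}
\label{asymptote}
Let $\mu\in\M$ be symmetric and $p\ge3$. If $\mu$ is regular with index $\alpha$, then
\[
\lim_{\beta_1\to-\infty}\big(r_\mu(\beta_1)+\beta_1\big)=\frac\alpha2\log(p-1).
\]
Conversely, if $r_\mu(\beta_1)+\beta_1\to0$, then $\mu$ is regular with index $0$.
\end{proposition}

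\begin{proof}
The first claim follows from (\ref{shift}) and (\ref{karamata}), since $A=B=O(\log s)$.

For the converse, work at $b=b(t)$ and put $y=1-u_2$. We have $L(y)\le L(u_2)$ and $I(y)=I(u_2)$, so
\[
t\big((u_2-u_2^p)-(y-y^p)\big)\le(b-t)(u_2^p-y^p).
\]
The left side is $(p-2+o(1))\,ty$ and the right side tends to $0$. Hence $ty\to0$. Since $y=B'(\theta_2)\ge B'(pt)$, we obtain $sB'(s)\to0$. This gives (\ref{karamata}) with $\alpha=0$.
\end{proof}

Thus the boundedness of $I$ assumed in \cite{DLY} can be relaxed to slow variation and, for $p\ge3$, no further. For Uniform$(0,1)$ the asymptote is $\beta_2=-\beta_1+\frac12\log(p-1)$.

The next two lemmas do not require symmetry. The first says that a shared curve carries the values and the critical points of $E$ from one end of the real line to the other.

\begin{lemma}
\label{transport}
Let $\mu$ and $\nu$ be tame, with the same $p$-curve.
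\begin{enumerate}
\item[(a)] For every large $s$ there are $s_+\sim(p-1)s$ and $s_-\sim s/(p-1)$ with $E(s_+)=E(-s)$ and $E(-s_-)=E(s)$.
\item[(b)] For large $t$, we have $E'(\theta_1^\mu(t))=0$ if and only if $E'(\theta_2^\mu(t))=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the common curve, $\Psi_i^\nu-\Psi_i^\mu$ has a value $\Delta(t)$ that does not depend on $i$. By Lemma~\ref{smooth} we may choose $t,\tilde t\sim s$ with $\theta_1^\mu(t)=\theta_1^\nu(\tilde t)=-s$. Lemma~\ref{compare} gives
\[
E(\theta_2^\mu(\tilde t))\le\Delta(\tilde t)\le E(-s)\le\Delta(t)\le E(\theta_2^\nu(t)).
\]
The intermediate value theorem provides $s_+$ between $\theta_2^\mu(\tilde t)$ and $\theta_2^\nu(t)$. Exchanging the indices $1$ and $2$ provides $s_-$.

(b) Let $u_i$ and $v_i$ be the maximizers for $\mu$ and $\nu$ at $(t,b(t))$. If $E'(\theta_i^\mu)=0$, then $\theta_i^\mu$ also solves (\ref{critical}) for $\nu$, so $u_i=v_i$ by Lemma~\ref{smooth}. Conversely, if $u_i=v_i$, their duals agree by (\ref{critical}), and so $E'(\theta_i^\mu)=0$. By (\ref{slope}), $\sigma(u_1,u_2)=\sigma(v_1,v_2)$. Since $\sigma$ is strictly increasing in each variable, $u_1=v_1$ if and only if $u_2=v_2$.
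\end{proof}

For $\kappa>1$, call $E$ \emph{$\kappa$-recurrent} if for every large $s$ there is $\tilde s\sim\kappa s$ with $E(\tilde s)=E(s)$.

\begin{lemma}
\label{recurrent}
Let $\mu,\nu\in\M$, and suppose that $\mu([1-x,1])$ and $\nu([1-x,1])$ vary regularly as $x\downarrow0$. If $E$ is $\kappa$-recurrent for some $\kappa>1$, then $\mu=\nu$.
\end{lemma}

\begin{proof}
On $[0,\infty)$ we have $E=B_\mu-B_\nu$. So $E(\lambda s)-E(s)\to c\log\lambda$ locally uniformly, for some constant $c$, and recurrence forces $c=0$. Hence the oscillation of $E$ on $[z,2\kappa z]$ tends to $0$ as $z\to\infty$. On the other hand, iterating the recurrence shows that, for large $s$, the value $E(s)$ is attained in every interval $[z,2\kappa z]$ with $z\ge s$. So $E$ is constant on a half-line. It is analytic and $E(0)=0$, so $E\equiv0$.
\end{proof}

\begin{theorem}
\label{symmetric}
Let $p\ge3$, and let $\mu,\nu\in\M$ be symmetric with the same $p$-curve. Suppose either that both are regular, or that $\mu$ is regular with index $0$, as happens when $I_\mu$ is bounded. Then $\mu=\nu$.
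\end{theorem}

\begin{proof}
In the second case the two parts of Proposition~\ref{asymptote} show that $\nu$ is regular too. By symmetry $E$ is even, so it is $(p-1)$-recurrent by Lemma~\ref{transport}(a). Now apply Lemma~\ref{recurrent}.
\end{proof}

When the rate functions are bounded, all these curves have the same asymptote. The next theorem describes where along the curve the information about $\mu$ is stored.

\begin{theorem}
\label{local}
Let $p\ge3$, and let $\mu,\nu\in\M$ be distinct symmetric distributions with bounded rate functions. Let $\xi_0\in[0,1/2]$ be the smallest point in the support of the signed measure $\phi=\nu/\nu(\{0\})-\mu/\mu(\{0\})$. Then
\[
\limsup_{\beta_1\to-\infty}\frac{\log|r_\mu(\beta_1)-r_\nu(\beta_1)|}{2|\beta_1|}=-\xi_0 .
\]
\end{theorem}

\begin{proof}
Put $\gamma=\log(\nu(\{0\})/\mu(\{0\}))$ and $\eta(s)=E(-s)-\gamma=E(s)-\gamma$. This is the logarithm of a ratio of two Laplace transforms that tend to $1$ and differ by $\hat\phi(s)$. So $\eta(s)=(1+o(1))\hat\phi(s)$. In particular $\eta(s)\to0$ and $\eta(s)=O(e^{-\xi_0s})$.

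Work at the point $(t,b_\mu(t))$. By Lemma~\ref{compare} and the intermediate value theorem, there are $s_1\sim t$ and $s_2\sim(p-1)t$ with $\Psi_i^\nu-\Psi_i^\mu=\gamma+\eta(s_i)$. The same lemma gives $\eta(-\theta_1^\mu(t))\le\eta(s_1)$. Since $\Psi_1^\mu=\Psi_2^\mu$, equation (\ref{gap}) for $\nu$ becomes
\begin{equation}
\label{difference}
\eta(s_2)-\eta(s_1)=(1+o(1))\big(b_\mu(t)-b_\nu(t)\big).
\end{equation}
This shows that the upper limit is at most $-\xi_0$.

If it were smaller, there would be $c>\xi_0$ with $|b_\mu(t)-b_\nu(t)|\le e^{-ct}$ for large $t$. Fix $c'\in(\xi_0,c)$. Given a large $s$, choose $t$ with $\theta_1^\mu(t)=-s$. By (\ref{difference}), $\eta(s)\le\eta(s_1)\le\eta(s_2)+e^{-c's}$. Exchanging $\mu$ and $\nu$ gives the corresponding bound for $-\eta$. Since $p-1\ge2$, for every large $s$ there is thus $\tilde s\ge s+1$ with
\[
|\eta(s)|\le|\eta(\tilde s)|+e^{-c's}.
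\]
Iterating and using $\eta\to0$, we get $\eta(s)=O(e^{-c's})$. By Lemma~\ref{laplace}, $\phi$ vanishes on $[0,c')$, which contradicts the definition of $\xi_0$.
\end{proof}

In particular, for $p\ge3$, two symmetric distributions with bounded rate functions coincide as soon as their curves differ by $O(e^{-(1+\varepsilon)|\beta_1|})$ for some $\varepsilon>0$.

\section{General edge weights}
\label{secgeneral}

In this section we drop both symmetry and discreteness, and vary the graph $H_2$ instead. A second curve takes over the role of the reflection. We write $b_p(t)$ to show the dependence on $p$, and first check that tameness can be read from two curves.

\begin{lemma}
\label{read}
Let $\mu\in\M$ and $2\le p<q$. As $t\to\infty$,
\begin{equation}
\label{two}
tB'(qt)=O\big(|b_q(t)-b_p(t)|+A(t)^2/t\big).
\end{equation}
Moreover, $\mu$ is tame if and only if $b_p(t)-t$ and $b_q(t)-t$ are both $o(\sqrt t)$.
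\end{lemma}

\begin{proof}
Let $u$ be a global maximizer near $0$ for the exponent $p$ at $(t,b_p(t))$. Let $v$ be a global maximizer near $1$ for the exponent $q$ at $(t,b_q(t))$. Comparing the two points in both problems and adding the inequalities gives $b_pu^p+b_qv^q\ge b_pv^p+b_qu^q$. Hence
\[
b_pv^p(1-v)\le b_p(v^p-v^q)\le b_pu^p+|b_q-b_p| .
\]
By Lemma~\ref{curve}, $1-v\ge B'(qt)$ and $u=O(A(t)/t)$. This proves (\ref{two}).

If $\mu$ is tame, then both differences are $o(\sqrt t)$ by (\ref{shift}) and Lemma~\ref{tame}. Conversely, suppose that they are. Since $A,B=o(t)$, equations (\ref{shift}) and (\ref{concave}) give $A(t)=O(B(t))+o(\sqrt t)$. Then (\ref{two}) gives $sB'(s)=o(B(s)+\sqrt s)$. So the nonnegative function $y(s)=B(s)/\sqrt s$ satisfies $sy'\le-y/4+o(1)$, which forces $y\to0$. Thus $B$ and $A$ are both $o(\sqrt s)$, and $\mu$ is tame.
\end{proof}

\begin{theorem}
\label{several}
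Let $\mu,\nu\in\M$. Each of the following conditions implies $\mu=\nu$.
\begin{enumerate}
\item[(a)] They have the same $p$-curve for two values of $p$, and either both are regular or $I_\mu$ is bounded.
\item[(b)] They have the same $p$-curve for $p=2,3,4$, and $\mu$ is tame.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case $\mu$ is tame, and the curves agree for two exponents $p<q$. By Lemma~\ref{read}, $\nu$ is tame as well. Apply Lemma~\ref{transport}(a) for $p$ to pass from the positive half-line to the negative one, and for $q$ to return. This shows that $E$ is $\kappa$-recurrent with $\kappa=(q-1)/(p-1)$.

(a) If both distributions are regular, Lemma~\ref{recurrent} applies. If $I_\mu$ is bounded, then $A_\mu$ and $B_\mu$ have finite limits, so $b_q-b_p\to0$ by (\ref{shift}). Since $\nu$ is tame, (\ref{two}) for $\nu$ gives $sB_\nu'(s)\to0$. Hence $\nu([1-x,1])$ varies slowly, and Lemma~\ref{recurrent} applies again.

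(b) Suppose that $\mu\ne\nu$. Then the zeros of $E'$ have no finite accumulation point. By recurrence and Rolle's theorem, the positive zeros form an infinite sequence $s_1<s_2<\cdots$. Write the negative zeros as $-t_1>-t_2>\cdots$.

For each $p\in\{2,3,4\}$, Lemma~\ref{smooth} shows that $-\theta_1^\mu(t)\mapsto\theta_2^\mu(t)$ is an increasing bijection between two half-lines, asymptotic to multiplication by $p-1$. By Lemma~\ref{transport}(b), it maps the points $t_n$ in its domain onto the points $s_n$ in its range. So the $t_n$ are also infinite in number, and there is an integer $k_p$ with
\[
s_{n+k_p}\sim(p-1)\,t_n\qquad(n\to\infty).
\]
Put $j=k_3-k_2$ and $k=k_4-k_2$. Then $s_{n+j}/s_n\to2$ and $s_{n+k}/s_n\to3$, so $j,k\ge1$. The ratio $s_{n+jk}/s_n$ now tends both to $2^k$ and to $3^j$, which is impossible.
\end{proof}

For instance, the two-star, triangle and four-cycle curves together single out any Beta distribution from all of $\M$. Any two of these curves single out the unweighted model.

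\begin{remark}
It remains open whether one curve with $p\ge3$ distinguishes all members of $\M$, or even all symmetric members. In Theorem~\ref{discrete}, pure atomicity is what separates powers from exponentials in Step 2. In Theorem~\ref{symmetric}, regular variation is what excludes a function $E$ that oscillates on the scale of $\log s$ with period $\log(p-1)$. We know of no pair of distinct distributions in $\M$ with the same $p$-curve for some $p\ge3$.
\end{remark}

\end{document}
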